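# On the number of atoms lost by oversized dictionaries for sparse representation of noisy signals

Claude

*Autonomous unpublished manuscript*

**A dictionary fit to sparsely generated data may have more columns than the generating dictionary has atoms. Suppose we have enough $k$-sparse samples in general position on supports with the singleton intersection property, the atoms in any two supports are jointly independent, and the error is small. For $r$-regular supports, Garfinkle and Hillar showed that each surplus column costs at most $r-1$ true atoms. We prove that the cost is at most $k-1$, without regularity, when the product of the error and the size of the learned codes is also small. This condition always holds for exact fits, and the constant $k-1$ is optimal. With codes of unrestricted size, the cost is at most $2k-1$ if all atoms are linearly independent. Without that independence, no bound in terms of $k$ alone holds for $k\ge3$.**

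Sparse coding, dictionary learning, identifiability, overparameterization, hypergraphs

Sparse coding explains each signal in a dataset as a combination of at most $k$ out of $m$ unknown waveforms, or *atoms*. Since $m$ is rarely known, one usually fits a dictionary with $\bar m\ge m$ columns. A perfect fit can then omit true atoms and hold mixtures of them instead. We ask how many atoms can disappear in this way.

Uniqueness for $\bar m=m$ without noise was established in (1, 2). Garfinkle and Hillar (3, Thm. 1) added stability and allowed a surplus $d=\bar m-m$. If every atom lies in exactly $r$ generating supports, their theorem recovers $m-(r-1)d$ atoms. This guarantee weakens as the data become more diverse. When all supports occur, $r=\binom{m-1}{k-1}$, and for $3\le k\le m-2$ it is already empty at $d=1$. Later work bounds the recovery error of oversized dictionaries by their risk under a random model (4), or assumes a restricted isometry condition on the *learned* dictionary (5, 6). We know of no published improvement to the count in (3).

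Here, we replace $r$ by $k$ and remove regularity, for all exact fits and for noisy fits whose codes are at most a constant multiple of the inverse error (Thm. 1). We also give two bounds that hold for codes of any size (Thm. 2), and examples showing the limits of these results (Thm. 3).

More formally, let $\mathbf A\in\mathbb R^{n\times m}$ have columns $\mathbf A_j$, and let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^m$ be $k$-sparse.

**Definition 1.** *An **$\varepsilon$-fit** is a matrix $\mathbf B\in\mathbb R^{n\times\bar m}$ with $k$-sparse codes $\bar{\mathbf x}_i$ such that $\|\mathbf A\mathbf x_i-\mathbf B\bar{\mathbf x}_i\|_2\le\varepsilon$ for all $i$. Its **surplus** is $d=\bar m-m$, and its **code size** is*

$$R:=\max_i\sum_b|\bar x_{ib}|\,\|\mathbf B_b\|_2 .$$

If the signals are observed with noise at most $\varepsilon/2$, any $k$-sparse factorization matching the observations to that accuracy is an $\varepsilon$-fit. The code size is invariant under rescaling columns, and it far exceeds the size of the signals only when large terms cancel.

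Sec. 1 states the results, and Sec. 2 derives the recovery guarantees using two auxiliary lemmas. After a discussion in Sec. 3, the Appendix proves those lemmas and constructs the examples.

> **Significance Statement.** Learned dictionaries are often read as lists of the true components of a signal, even when their size was a guess. For sufficiently diverse data and accurate fits without extreme cancellation, we find the worst-case price of guessing too high. It depends only on the sparsity and the number of extra columns.

## 1. Results

Throughout, $2\le k<m$ and $\bar m\ge k$. The case $k=1$ is settled in (3). A hypergraph $E\subseteq\binom{[m]}k$ has the *singleton intersection property* (SIP) if, for each $j\in[m]$, the edges containing $j$ intersect in exactly $\{j\}$. It is *$r$-regular* if each $j$ lies in $r$ edges. We always make the following assumptions, which are those of (3, Thm. 1) without regularity.

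**(A)** $E$ has the SIP, and there is $\alpha>0$ with $\|\mathbf A\mathbf u\|_2\ge\alpha\|\mathbf u\|_2$ whenever $\mathbf u$ is supported in $S\cup S'$ for some $S,S'\in E$.

**(X)** For each $S\in E$ there is a set $I(S)$ of more than $(k-1)\binom{\bar m}k$ indices whose codes $\mathbf x_i$ are supported in $S$, any $k$ of them being linearly independent.

Let $\mathbf X_K$ have columns $\mathbf x_i$, $i\in K$. Let $\gamma$ be least such that $\|\mathbf c\|_1\le\gamma\|\mathbf X_K\mathbf c\|_2$ for every $\mathbf c$ and every $k$-subset $K$ of any $I(S)$. Put

$$a:=\max_j\|\mathbf A_j\|_2\ge\alpha,\qquad C:=8ka^2\gamma/\alpha^2 .$$

An $\varepsilon$-fit **recovers** $J\subseteq[m]$ if there are distinct indices $b_j$ and nonzero scalars $s_j$ with

$$\|\mathbf A_j-s_j\mathbf B_{b_j}\|_2\le C\varepsilon\quad\text{for all }j\in J.\tag{1}$$

**Theorem 1.** *Assume (A) and (X). Every $\varepsilon$-fit satisfying*

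$$C\varepsilon\le a\quad\text{and}\quad 8k\gamma^2R\,\varepsilon\le\alpha^2\tag{2}$$

*has $d\ge0$ and recovers a set $J$ with*

$$|J|\ge m-(k-1)d.\tag{3}$$

*Moreover, there is $J'\subseteq J$ with $|J'|\ge m-(2k-1)d$ such that, for each $S\in E$ and all but at most $(k-1)\binom{\bar m}k$ indices $i\in I(S)$,*

$$|x_{ij}-\bar x_{ib_j}/s_j|\le\left(\frac1\alpha+\frac{6\gamma R}{\alpha^2}\right)\varepsilon\quad\text{for all }j\in J'.\tag{4}$$

For $\varepsilon=0$, Eq. (2) is automatic, so nothing is assumed about the fit. For $\varepsilon>0$ it allows codes of order $1/\varepsilon$. The next theorem places no restriction on $R$.

**Theorem 2.** *Assume (A) and (X), and consider any $\varepsilon$-fit.*

*(a) Suppose $E$ is $r$-regular and $C\varepsilon\le a$. Let $\lambda$ be the largest number of edges containing two given vertices, and put $\rho=\min\{r-1,\sqrt{r\lambda}\}$. Then $d\ge0$, and at least $m-\frac{\rho}{r-\rho}d$ atoms are recovered.*

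*(b) Suppose $\mathbf A$ has independent columns, with least singular value $\sigma>C\varepsilon\sqrt{m\bar m}$. Then $d\ge0$, and at least $m-(2k-1)d$ atoms are recovered.*

Apart from the form of the noise threshold, part (a) has the hypotheses of (3, Thm. 1). Its loss rate equals $r-1$ when $\lambda=r-1$ and is strictly smaller otherwise. For $E=\binom{[m]}k$ the rate is at most $1/\big(\sqrt{(m-1)/(k-1)}-1\big)$.

Say that an exact fit *misses* an atom that is not a multiple of any of its columns. A family of fits with $\varepsilon\to0$ misses an atom whose distance to all such multiples stays bounded away from zero.

**Theorem 3.** *There are instances satisfying (A) and (X) with each of the following properties. In (a)–(d), $\mathbf A$ is an identity matrix.*

*(a) For any $k\ge2$ and $d\ge3$: $m=(k-1)d$, and an exact fit misses every atom.*

*(b) For any $k\ge3$, $r\ge2$ and $d\ge1$: $E$ is $r$-regular, and an exact fit misses $(\min\{r,k\}-1)d$ atoms.*

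*(c) For any $k\ge2$ and $d\ge1$: $E$ is 2-regular, and in an exact fit each of $(2k-1)d$ atoms is either missed or has the wrong coefficient on every sample of some support.*

*(d) For any $k\ge4$ and $d\ge1$: fits with $\varepsilon\to0$ and $R\varepsilon$ bounded miss $(2k-5)d$ atoms.*

*(e) For any $k\ge3$ and $\kappa>0$: $E$ is regular, any $2k$ columns of $\mathbf A$ are independent, and fits of a fixed surplus $d\ge1$, with $\varepsilon\to0$ and $R\varepsilon$ bounded, miss more than $\kappa d$ atoms.*

Thus both counts in Thm. 1 are optimal, and its condition on $R\varepsilon$ cannot be dropped. Combining the three theorems gives the following.

**Corollary 1.** *For $k\ge3$ and $r\ge2$, consider exact fits to instances satisfying (A) and (X) with $E$ $r$-regular. The worst-case number of atoms missed per surplus column is exactly $\min\{r,k\}-1$.*

Part (c) also calls for a correction to (3, Thm. 1), which asserts coefficient recovery on all $m-(r-1)d$ recovered atoms. That assertion can fail when $d>0$. The dictionary bound of (3), and its coefficient bound for $d=0$, are unaffected.

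## 2. Proofs of Theorems 1 and 2

Rescale the nonzero columns of $\mathbf B$ to unit length and set coefficients on zero columns to zero, so that $\|\bar{\mathbf x}_i\|_1\le R$. Unmarked norms are Euclidean. The hypotheses of both theorems imply $C\varepsilon\le a$.

We start with the pigeonhole step of (2, 3). Choose a $k$-set $T(i)$ containing the support of each $\bar{\mathbf x}_i$. Call $e=(S_e,T_e)$ a *link* if $S_e\in E$ and at least $k$ indices $i\in I(S_e)$ have $T(i)=T_e$. At most $(k-1)\binom{\bar m}k$ indices $i\in I(S)$ fail to make $(S,T(i))$ a link. In particular, every $S\in E$ belongs to a link.

For each link choose a set $K$ of $k$ such indices, and define $\mathbf G_e:\mathbb R^{S_e}\to\mathbb R^{T_e}$ by $\mathbf G_e\mathbf X_K=\bar{\mathbf X}_K$. The triangle inequality gives

$$\|\mathbf A\mathbf u-\mathbf B\mathbf G_e\mathbf u\|\le\gamma\varepsilon\|\mathbf u\|,\qquad\|\mathbf G_e\mathbf u\|_1\le\gamma R\|\mathbf u\|.\tag{5}$$

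Put $\eta=4\gamma\varepsilon/\alpha^2$. Then $ka\eta\le1/2$ and $\gamma\varepsilon\le\alpha/2$, so $\|\mathbf B\mathbf G_e\mathbf u\|\ge\alpha\|\mathbf u\|/2$. Hence $\mathbf G_e$ is invertible and $\mathbf B_{T_e}$ has independent columns.

For $\mathbf y$ in the span of $\mathbf B_{T_e}$, let $\mathbf u^e(\mathbf y)$ solve $\mathbf B\mathbf G_e\mathbf u=\mathbf y$. By Eq. (5), and then by (A) on $S_e\cup S_f$,

$$\|\mathbf y-\mathbf A\mathbf u^e(\mathbf y)\|\le\tfrac12\alpha\eta\|\mathbf y\|,\qquad\|\mathbf u^e(\mathbf y)-\mathbf u^f(\mathbf y)\|\le\eta\|\mathbf y\|,\tag{6}$$

whenever these vectors are defined. For a column $b$ occurring in some link, set

$$\operatorname{cl}(b):=\bigcap\{S_e:b\in T_e\}.$$

The next lemma is an elementary version of a step in the proof of the main lemma of (3).

**Lemma 1.** *Every nonempty family $F$ of links has $|\bigcap_FT_e|\le|\bigcap_FS_e|$. If $\operatorname{cl}(b)=\{j\}$ and $b\in T_e$, then Eq. (1) holds for $j$ with $b_j=b$ and $1/s_j=u^e(\mathbf B_b)_j$.*

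*Proof.* Let $W=\bigcap_FS_e$, and let $\mathbf y$ be a unit vector spanned by the columns in $\bigcap_FT_e$. Fix $e\in F$. By Eq. (6), the entries of $\mathbf u^e(\mathbf y)$ outside $W$ have magnitude at most $\eta$. Deleting them gives $\mathbf u'$ supported in $W$ with

$$\|\mathbf y-\mathbf A\mathbf u'\|\le(k+\tfrac12-|W|)\,a\eta<1 .$$

So no such $\mathbf y$ is orthogonal to the span of $\mathbf A_W$, which proves the first claim.

For the second, take $\mathbf y=\mathbf B_b$, let $F$ be all links using $b$, and put $t=u^e(\mathbf B_b)_j$. Then $\|\mathbf B_b-t\mathbf A_j\|\le ka\eta\le1/2$. Hence $|t|\ge1/(2a)$ and $\|\mathbf A_j-\mathbf B_b/t\|\le2ka^2\eta=C\varepsilon$. □

We now isolate the combinatorial structure behind Thm. 1.

**Definition 2.** *Let $\Omega$ be a finite set of atoms. Consider a finite indexed family of sets $S_e\subseteq\Omega$ with $|S_e|\le k$, and bijections $\mu_e:S_e\to T_e$ onto sets of columns. Call $j$ and $b$ **adjacent** if $b=\mu_e(j)$ for some $e$. This is a **matching system** if:*

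*(M1) every atom lies in some $S_e$, and for distinct atoms $i,j$ some $S_e$ contains $i$ but not $j$;*

*(M2) every atom adjacent to a column of $T_e$ lies in $S_e$.*

*The system is **simple** if $\mu_e=\mu_f$ whenever $S_e=S_f$ has $k$ elements. An atom is **split** if it is adjacent to at least two columns.*

Write $\Gamma(X)$ for the columns adjacent to atoms of $X$, and $V=\Omega\cup\Gamma(\Omega)$. Call $P\subseteq V$ *closed* if it contains every atom adjacent to one of its columns. Unions and intersections of closed sets are closed, and so is $P_e:=S_e\cup T_e$.

Let $\nu(P)$ be the number of columns in $P$ minus the number of atoms. For closed $P\subseteq P_e$, the map $\mu_e^{-1}$ injects the columns of $P$ into its atoms, so $\nu(P)\le0$. Call such a $P$ *balanced* if $\nu(P)=0$. A balanced set contains $\mu_e(j)$ along with each of its atoms $j$. For every closed $P$,

$$\nu(P\cup P_e)=\nu(P)-\nu(P\cap P_e)\ge\nu(P).\tag{7}$$

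Our main tool, proved in the Appendix, is the following.

**Lemma 2.** *In a simple matching system, every set $X$ of split atoms satisfies $(k-1)|\Gamma(X)|\ge k|X|$.*

*Proof of Thm. 1.* Column $b$ of $\mathbf M_e:=\mathbf G_e^{-1}$ is $\mathbf u^e(\mathbf B_b)$. By Eq. (6), its entries in rows outside $\operatorname{cl}(b)$ have magnitude at most $\eta$. Replace all such entries by zero to get $\mathbf M'_e$. By Eqs. (5) and (2),

$$\|\mathbf u-\mathbf M_e'\mathbf G_e\mathbf u\|\le\sqrt k\,\eta\,\gamma R\|\mathbf u\|\le\tfrac12\|\mathbf u\|.$$

So $\det\mathbf M_e'\ne0$. A nonzero term of this determinant gives a bijection $\mu_e:S_e\to T_e$ with $j\in\operatorname{cl}(\mu_e(j))$ for all $j\in S_e$. This yields (M2), and the SIP yields (M1).

*Atoms.* Keep one link for each $S\in E$, which gives a simple matching system. Let $J$ be its unsplit atoms, and let $b_j$ be the column adjacent to $j\in J$. By the SIP, $\operatorname{cl}(b_j)=\{j\}$. Thus $b_j$ is adjacent to no other atom, and Lem. 1 gives Eq. (1). By Lem. 2,

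$$\bar m\ge|J|+\frac k{k-1}(m-|J|),$$

which gives $d\ge0$ and Eq. (3).

*Codes.* Return to the system of all links. Starting from $P=\emptyset$, adjoin sets $P_e\cup P_f$ with $S_e\cap S_f\neq\emptyset$ (allowing $e=f$) as long as one of them increases $\nu$. By Eq. (7), $\nu(P)\le\nu(V)\le d$ throughout. So the final $P$ has at most $(2k-1)d$ atoms. Let $J'$ be the remaining atoms.

Suppose $j\in J'\cap S_e\cap S_f$. By Eq. (7) and termination, $(P\cup P_e)\cap P_f$ is balanced, so it contains $\mu_f(j)$. As $P$ is closed and omits $j$, we get $\mu_f(j)\in T_e$. Varying $e$ shows $\operatorname{cl}(\mu_f(j))=\{j\}$, and hence $\mu_e(j)=\mu_f(j)$. Thus $j\in J$, and this common column is $b_j$.

Each $P\cap P_e$ is also balanced. So every column of a link is either some $b_j$ with $j\in J'$ or lies in $P$. In the latter case $\operatorname{cl}(b)\subseteq P$, because $P$ is a union of sets $P_f$. Consequently, for $j\in J'$, only $b=b_j$ has $j\in\operatorname{cl}(b)$.

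Now let $i\in I(S)$ be such that $e=(S,T(i))$ is a link, and let $j\in J'$. If $j\notin S$, then $b_j\notin T(i)$ and both coefficients in Eq. (4) vanish. Otherwise, apply Eq. (6) to $\mathbf y=\mathbf B\bar{\mathbf x}_i$ and use (A) to get

$$\|\mathbf x_i-\mathbf M_e\bar{\mathbf x}_i\|\le\varepsilon/\alpha+\eta R/2 .$$

Row $j$ of $\mathbf M_e$ is within $\eta$ of $1/s_j$ in column $b_j$, and within $\eta$ of zero elsewhere. So the left side of Eq. (4) is at most $\varepsilon/\alpha+3\eta R/2$, as claimed. □

For Thm. 2, fix one link $(S,T_S)$ for each $S\in E$.

*Proof of Thm. 2(a).* We refine the degree count of (3). Let $\tau(b)=\{S:b\in T_S\}$, and let $J$ consist of those $j$ with $\operatorname{cl}(b)=\{j\}$ for some $b$. By Lem. 1, $J$ is recovered and no $\operatorname{cl}(b)$ is empty. The SIP gives $1\le\lambda\le\rho\le r-1$. A column that is unused, or has $|\operatorname{cl}(b)|\ge2$, satisfies $|\tau(b)|\le\lambda\le\rho$.

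Suppose $p\ge1$ columns have $\operatorname{cl}(b)=\{j\}$, and let $s$ be the sum of their $|\tau(b)|$. These sets $\tau(b)$ lie among the $r$ edges through $j$. By Lem. 1, any two of them share at most $\lambda$ edges. So at most one has size $r$, and $s\le r+(p-1)(r-1)$.

Cauchy–Schwarz, as in Corrádi's lemma, also gives $s^2/r-s\le p(p-1)\lambda$. The left side is strictly increasing for $s\ge r$, and at $s=r+(p-1)\sqrt{r\lambda}$ it is at least the right side. Hence $s\le r+(p-1)\rho$. Summing over all columns,

$$rm=\sum_b|\tau(b)|\le r|J|+\rho(\bar m-|J|).$$

This rearranges to $(r-\rho)(m-|J|)\le\rho d$. □

Part (b) uses a version of the scaling argument of Barthe (7) and Forster (8).

**Lemma 3.** *Let $\mathbf M$ have $p\ge1$ columns, with $\dim\ker\mathbf M_Z<|Z|/(2k)$ for every nonempty set $Z$ of columns. After a positive rescaling of the columns, every $2k$-sparse $\mathbf v$ has $\operatorname{dist}(\mathbf v,\ker\mathbf M)\ge\|\mathbf v\|/\sqrt{2p}$.*

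*Proof of Thm. 2(b).* Let $J$ be the set of $j$ for which some column $b_j$ lies in $T_S$ for all $S\ni j$. By Lem. 1, $J$ is recovered. To bound its size, project the columns of $\mathbf B$ orthogonally onto $H=\operatorname{range}\mathbf A$. This preserves Eqs. (1) and (5).

For a set $Z$ of columns other than the $b_j$, let $L(Z)$ be the span of $Z$ together with all the $b_j$. Put $\operatorname{nul}(Z)=|Z|-\dim L(Z)+\dim L(\emptyset)$. Choose an inclusion-maximal maximizer $Z$ of $2k\operatorname{nul}(Z)-|Z|$. The maximum is nonnegative. If $L(Z)=H$, then

$$m-|J|\le|Z|-\operatorname{nul}(Z)\le(2k-1)\operatorname{nul}(Z).$$

Since $|Z|\le\bar m-|J|$, the first inequality also gives $\operatorname{nul}(Z)\le d$, and we are done.

Otherwise, let $H'\ne0$ be the orthogonal complement of $L(Z)$ in $H$. Let $\Pi$ be the projection onto $H'$, and let $\mathbf M$ consist of the projections of the remaining columns. Put $\omega=\sigma/\sqrt m$, so that $8k\gamma\varepsilon\le C\varepsilon<\omega/\sqrt{\bar m}$.

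Every unit $\mathbf y\in H'$ has $|\langle\mathbf y,\mathbf A_j\rangle|\ge\omega$ for some $j$, and Eq. (1) forces $j\notin J$. By Eq. (5), $\mathbf y$ is not orthogonal to every column, so $\mathbf M$ maps onto $H'$. Since $\dim\ker\mathbf M_{Z'}=\operatorname{nul}(Z\cup Z')-\operatorname{nul}(Z)$, the choice of $Z$ lets us rescale $\mathbf M$ as in Lem. 3.

Choose a unit $\mathbf y\in H'$ minimizing $s=\|\mathbf M^\top\mathbf y\|>0$, and take $j$ as above. For each $S\ni j$, Eq. (5) gives $\mathbf v^S$ supported in $T_S$ with $\|\mathbf M\mathbf v^S-\Pi\mathbf A_j\|\le\gamma\varepsilon$. Pairing with $\mathbf y$ shows $s\|\mathbf v^S\|\ge\omega/2$.

Fix $S\ni j$ and an entry $b$ with $|v^S_b|\ge\omega/(2s\sqrt k)$. As $j\notin J$, some $S'\ni j$ has $b\notin T_{S'}$. The $2k$-sparse vector $\mathbf v=\mathbf v^S-\mathbf v^{S'}$ then satisfies

$$\operatorname{dist}(\mathbf v,\ker\mathbf M)\le\frac{\|\mathbf M\mathbf v\|}s\le\frac{2\gamma\varepsilon}s\le\frac{4\sqrt k\gamma\varepsilon}\omega\|\mathbf v\|<\frac{\|\mathbf v\|}{\sqrt{2\bar m}},$$

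contradicting Lem. 3. □

## 3. Discussion

Under Eq. (2), the damage done by an oversized dictionary is controlled by the sparsity, however many supports occur and however unevenly they cover the atoms. Overestimating $m$ by a fraction $\delta$ loses at most a fraction $(k-1)\delta$ of the atoms. Coefficients are about twice as fragile, since a correctly learned column may be used to cancel part of a mixed one.

Noise matters in a further way. Nearly dependent columns can encode an atom in a small residual, which large codes then extract. For independent atoms this roughly doubles the worst-case loss. For dependent atoms and $k\ge3$ it can raise the loss by an arbitrary factor, even under the spark condition.

We have kept the sample requirement of (3), and we do not claim that $C$ is always smaller than the error constant given there. Two questions remain for unrestricted codes. One is the exact rate for independent atoms, which lies between $2k-5$ and $2k-1$. The other is whether a rate $O(k)$ holds for generic overcomplete $\mathbf A$.

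## References

1. Aharon M, Elad M, Bruckstein A (2006) On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.* 416(1):48–67.
2. Hillar C, Sommer F (2015) When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inf. Theory* 61(11):6290–6297.
3. Garfinkle C, Hillar C (2019) On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.*; arXiv:1606.06997.
4. Sulam J, You C, Zhu Z (2022) Recovery and generalization in over-realized dictionary learning. *J. Mach. Learn. Res.* 23(135):1–23.
5. Nelson W, Karaletsos T, Locatello F (2026) Toward identifiable sparse autoencoders. arXiv:2605.31245.
6. Peng K, Kleinberg J, Garg N (2026) A testable theory of atomic features. arXiv:2610.05794.
7. Barthe F (1998) On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134:335–361.
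8. Forster J (2002) A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65(4):612–625.
9. Erdős P, Sachs H (1963) Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* 12:251–257.

## 4. Appendix

We prove Lems. 2 and 3 and then Thm. 3. First we record two facts about matching systems.

Restricting every $\mu_e$ to $S_e\cap X$ gives a matching system on $X\subseteq\Omega$. This preserves simplicity and the neighbors of each atom of $X$. Also, in any matching system,

$$|\Gamma(\{j\})|\le\nu(V)+1\quad\text{for every atom }j.\tag{8}$$

Indeed, the union of the $P_e$ with $j\notin S_e$ contains all other atoms by (M1). It contains no neighbor of $j$ by (M2), and it has $\nu\ge0$ by Eq. (7).

*Proof of Lem. 2.* We use an uncrossing argument. Give each atom weight $k$ and each column weight $-(k-1)$, and let $\varphi(P)$ be the total weight of $P$. For closed $P\subseteq P_e$, the weight equals the number of atoms if $P$ is balanced, and is at least $-k\nu(P)\ge k$ otherwise.

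Suppose the lemma fails, and restrict to a minimal violating set. Then all atoms are split, $\varphi(V)\ge1$, and the inequality of the lemma holds for every proper subset of $\Omega$. We note three consequences.

(i) *Every nonempty closed $P$ has $\varphi(P)\ge1$.* The atoms outside $P$ form a proper subset of $\Omega$, and all their neighbors lie outside $P$. So $\varphi(V\setminus P)\le0$.

(ii) *For closed $P\ne\emptyset,V$, some $P\cap P_g$ is unbalanced.* Otherwise $P$ contains all neighbors of its atoms. These atoms then form a proper subset of $\Omega$, so $\varphi(P)\le0$, contrary to (i).

(iii) *$\nu(V)\ge1$*, by Eq. (8). In particular, no $P_e$ equals $V$.

Let $z$ be the least weight of a closed set other than $\emptyset$ and $V$, and call such sets of weight $z$ *tight*. By (i) and (iii), $1\le z\le k$.

**Step 1: the complement of a maximal tight set.** Let $P$ be any maximal tight set. Let $X$ and $D$ be the atoms and the columns outside it. Take $g$ as in (ii), and put $t=-\nu(P\cap P_g)\ge1$. Then $P\cup P_g$ strictly contains $P$ and has weight at most $z+k-kt\le z$. By maximality it equals $V$, and $\varphi(V)\ge1$ forces $t=1$. Hence

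$$X\cup D\subseteq P_g,\qquad|D|=|X|+1,\qquad\varphi(V)=z+|X|-(k-1).\tag{9}$$

Since $\varphi(V)\ge1$ and $S_g$ meets $P$, we have $k-z\le|X|\le k-1$.

**Step 2: a tree.** Suppose $X\ne\emptyset$. Every nonempty $X'\subseteq X$ has $|\Gamma(X')|>|X'|$, so $\Gamma(X)=D$. By Eq. (8) for the restriction to $X$, each atom of $X$ has exactly two neighbors. View it as an edge joining them. The inequalities $|\Gamma(X')|>|X'|$ exclude cycles, so we obtain a tree on $D$.

Let $b$ be a leaf, with incident edge $j$. Some $e$ has $j\in S_e$ and $b\notin T_e$. If $b$ is adjacent to another atom, this follows from (M1) and (M2). If not, take any $e$ with $j\in S_e$ and $\mu_e(j)\ne b$.

Now $\mu_e$ sends $j$ to its endpoint farther from $b$. By (M2), all tree edges at that endpoint lie in $S_e$, and by injectivity they too are sent to their farther endpoints. Continuing outward gives $X\subseteq S_e$ and $\mu_e(X)=D\setminus\{b\}$.

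Apply this to two leaves $b_1,b_2$ to get $e_1,e_2$. The sets $Z_i:=P\cap P_{e_i}$ are balanced, and $T_g,T_{e_1},T_{e_2}$ are distinct. By simplicity,

$$\text{no two of }S_g,\ S_{e_1},\ S_{e_2}\text{ are the same }k\text{-set}.\tag{10}$$

**Step 3: $z\ge2$.** If $z=1$, then $|X|=k-1$ and $\varphi(X\cup D)=0$. By (i), $X\cup D$ is not closed, so a column of $D$ is adjacent to some $j\notin X$. That column lies in $T_g$ and in some $T_{e_i}$. Then $S_g=S_{e_i}=X\cup\{j\}$, contradicting Eq. (10).

So $z\ge2$. It follows that every column has at least two neighbors, since a column together with its only neighbor would be a closed set of weight $1$, different from $V$ by (iii).

If $X\neq\emptyset$, the leaf $b_1$ therefore has a neighbor outside $X$, and this neighbor lies in $Z_2\cap S_g$. Likewise, $b_2$ has a neighbor in $Z_1\cap S_g$. Being nonempty and balanced, each $Z_i$ has at least $z$ atoms. Thus $k\ge|S_{e_i}|\ge|X|+z\ge k$, and we conclude:

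$$X\ne\emptyset\ \Longrightarrow\ |X|=k-z,\quad|S_{e_i}|=k,\quad Z_1\text{ and }Z_2\text{ are tight}.\tag{11}$$

**Step 4: $z<k$.** If $z=k$, then $X=\emptyset$ by Eq. (11), and $\varphi(V)=1$ by Eq. (9). Take a column $\mu_e(i)=\mu_f(j)$ with $i\ne j$. Both $S_e$ and $S_f$ have $k$ elements because $z=k$, and they differ by simplicity.

So $P_e\cap P_f$ is nonempty with fewer than $k$ atoms, and must be unbalanced. Say it has $c\ge1$ columns and $c+t$ atoms, where $t\ge1$. Then $\varphi(P_e\cup P_f)=2k-c-kt<z$, so this union is $V$ and has weight $1$. This forces $t=1$ and $c=k-1$, contradicting $c+t<k$.

**Step 5: the contradiction.** Now $2\le z<k$, so $X\ne\emptyset$ for every maximal tight set. Call a balanced tight subset of some $P_e$ a *core*. It has $z$ atoms and $z$ columns. If a closed set $Q$ meets a core $Z$ without containing it, then $Q\cap Z$ is unbalanced, by minimality of $z$. Hence

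$$\varphi(Q\cup Z)\le\varphi(Q)+z-k.\tag{12}$$

In particular, two distinct cores that meet have union $V$. The cores $Z_1,Z_2$ are distinct by Eqs. (10) and (11), and both lie in $P$, so they are disjoint. Thus $|\Omega|\ge2z$. Two cores that meet cover at most $2z-1$ atoms, so *any* two distinct cores are disjoint.

The set $P_g$ meets both $Z_i$, and contains neither by Eqs. (10) and (11). By Eq. (12), $Q=P_g\cup Z_1$ has weight at most $z$. It does not contain $Z_2$, so it is tight. By Eq. (12) again, $Q\cup Z_2=V$.

Extend $Q$ to a maximal tight set $P'$. Everything outside $P'$ lies in $Z_2$. Steps 1–3, applied to $P'$, give a core $Z'\subseteq P'$ containing a neighbor of a column outside $P'$. That neighbor lies in $Z_2$, because $Z_2$ is closed. So $Z'$ meets $Z_2$. But $Z'\ne Z_2$, since $Z_2\not\subseteq P'$. This contradicts the disjointness of cores. □

*Proof of Lem. 3.* We may assume $\ker\mathbf M\ne0$. Let the columns of $\mathbf W$ be a basis of this kernel. Put $q=(1-\frac1{2p})/(2k)$, and for $\mathbf t\in[0,\infty)^p$ define

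$$\Phi(\mathbf t)=\log\det\big(\mathbf W^\top\operatorname{diag}(e^{-t_b})\mathbf W\big)+q\sum_bt_b .$$

Choose a row basis $D$ of $\mathbf W$ greedily, in order of increasing $t_b$. With $Z_u=\{b:t_b>u\}$, the rows of $D$ outside $Z_u$ span all rows outside $Z_u$. Therefore

$$|D\cap Z_u|=\dim\ker\mathbf M_{Z_u}\le(1-\tfrac1p)\,|Z_u|/(2k),$$

where the inequality uses the hypothesis and integrality. Integrating over $u\ge0$ gives $\sum_{b\in D}t_b\le(1-\frac1p)\sum_bt_b/(2k)$. Keeping only the term $D$ in the Cauchy–Binet formula, we get $\Phi(\mathbf t)\ge\text{const}+\sum_bt_b/(4kp)$.

So $\Phi$ attains a minimum, at which $\partial_b\Phi\ge0$ for all $b$. Now $\partial_b\Phi=q-\Lambda_{bb}$, where $\Lambda$ is the orthogonal projection onto $\ker(\mathbf M\operatorname{diag}(e^{t_b/2}))$. Bounding a principal submatrix of $\Lambda$ by its trace, every $2k$-sparse $\mathbf v$ satisfies $\mathbf v^\top\Lambda\mathbf v\le(1-\frac1{2p})\|\mathbf v\|^2$. □

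*Proof of Thm. 3.* On each support take enough Vandermonde codes, with distinct positive nodes, to satisfy (X). Columns of $\mathbf A$ not mentioned below are retained in $\mathbf B$. To *pad* a set is to enlarge it to size $k$ with new vertices.

We also use the following operation. Take $k$ disjoint copies of a hypergraph and, for each vertex in a chosen set, add the edge formed by its $k$ copies. This raises the degree of each chosen vertex by one. The new edge meets each old edge in at most one point, so each chosen non-isolated vertex then satisfies the SIP. If all degrees are at most $r$, repeating this on the vertices of degree below $r$ *completes* the hypergraph to an $r$-regular one.

(a) Let $E$ be the cyclic intervals of length $k$ in $\mathbb Z_m$. Let $\mathbf B$ consist only of all sums $\mathbf A_j+\mathbf A_{j+1}$ and the $d$ differences $\mathbf A_j-\mathbf A_{j+1}$ with $(k-1)\mid j$. Each interval is spanned by its $k-1$ sums and its one difference.

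(b) Put $t=\min\{r,k\}-1$. On vertices $v_0,\dots,v_{t+1}$, take the padded sets $\{v_0,\dots,v_s\}$ and $\{v_s,\dots,v_{t+1}\}$ for $1\le s\le t$. Call this a *path*. Its $t$ inner vertices have degree $t+1$ and satisfy the SIP. If $r>k$, add $r-k$ further padded copies of each of $\{v_0,v_1\}$ and $\{v_2,\dots,v_{t+1}\}$. The inner vertices now have degree $r$, and all others have smaller degree.

Complete a disjoint union of $d$ such hypergraphs. In exactly $d$ of the resulting paths, replace the $t$ inner atoms by the $t+1$ sums $\mathbf A_{v_s}+\mathbf A_{v_{s+1}}$, $0\le s\le t$. Every support is still spanned by $k$ columns.

(c) Let $E$ be the rows and columns of $d$ disjoint $k\times k$ grids. In each grid pick a cell $j$, and replace $\mathbf A_j$ by two vectors: the sum of the atoms in its row, and the sum of those in its column. On these two supports, every other atom $i$ receives the coefficient $x_i-x_j\ne x_i$.

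(d) Take two paths with $t=k-3$ and a new vertex $h$. For each path add the edge $\{v_0,\dots,v_{t+1},h\}$. Start with $d$ copies of this hypergraph, and apply the copying operation once to the endpoints and padding vertices. The result has the SIP.

In $d$ of the copies, make the replacement of (b) in both paths, add $\theta\mathbf A_h$ to the last sum of each path, and delete $\mathbf A_h$. Each such copy has surplus one. The edges through $h$ are spanned exactly, with coefficients $O(1/\theta)$. All other edges are fit with error $O(\theta)$ and bounded coefficients. As $\theta\to0$, each such copy misses $2t+1=2k-5$ atoms.

(e) Regular graphs of any degree $\Delta\ge3$ and arbitrarily large girth exist (9). Take one with girth above $2k$, degree $\Delta>2\kappa$ divisible by $4$, and $p$ vertices. Create an atom $j$ for each of its $p\Delta/2$ edges, and group these atoms in pairs. Add one more atom $h$, and put $r=p\Delta/2+1$. Take one padded copy of each $\{h,j\}$ and $r-1$ padded copies of each pair, and complete. The result is $r$-regular with the SIP.

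In one copy, set $\mathbf A_j=\mathbf w_v-\mathbf w_{v'}$ for the graph edge $j=vv'$. Let the $\mathbf w_v$ and all other atoms be distinct standard basis vectors. Any $2k$ graph edges form a forest, so any $2k$ atoms are independent.

To form $\mathbf B$, replace each pair in this copy by its sum and difference, and append the $d=p$ columns $\mathbf A_h+\theta\mathbf w_v$. Only the padded sets $\{h,j\}$ need these new columns, and for them

$$(x_h+x_j/\theta)(\mathbf A_h+\theta\mathbf w_v)-(x_j/\theta)(\mathbf A_h+\theta\mathbf w_{v'})=x_h\mathbf A_h+x_j\mathbf A_j+\theta x_h\mathbf w_v .$$

So $\varepsilon=O(\theta)$ and $R=O(1/\theta)$. As $\theta\to0$, every column tends to a nonzero vector parallel to none of the graph-edge atoms of this copy. The fits therefore miss $\Delta d/2>\kappa d$ atoms. □
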